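# Minimax robust estimation under serial dependence: an exact bound for $\sqrt n$ replacement outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely a coefficient of a time-series model can be estimated when up to $r\sqrt n$ of the $n$ observations are replaced by arbitrary values at data-dependent positions. As in Huber's theory for independent data, precision is measured by the probabilities of overshooting and undershooting. The model is assumed to be stationary, to have summable $\beta$-mixing coefficients, and to be locally asymptotically normal with the score as central sequence. The local asymptotic minimax bound over all estimators is shown to equal the best trade-off between the long-run standard deviation of an estimating function and its sensitivity to one replaced observation. Under a polynomial mixing rate, a one-step estimator with a suitable starting value attains the bound in smooth parametric models. In linear regression with a conditionally symmetric error process and a nondegenerate design, it does so without knowledge of the heteroscedasticity or serial dependence, and it keeps the breakdown point of least trimmed squares.

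*Keywords:* absolute regularity, gross-error sensitivity, minimax estimation, replacement outliers

*JEL codes:* C13, C22

# 1. Introduction

Economic data often contain atypical observations, and they are usually heteroscedastic and serially dependent as well. For such data, Čížek (2010) proposed reweighted least trimmed squares, building on Gervini and Yohai (2002), and studied its limit distribution under absolute regularity. His breakdown result, however, concerns independent observations, his efficiency result concerns normal errors, and the maximum bias is assessed by simulation. The underlying question thus remains open: how precise can an estimator be if the data are both dependent and contaminated?

For independent observations, the answer is classical. Huber (1968) showed that clipping the location score minimizes the worst-case probabilities of overshooting and undershooting among all estimators. Rieder (1980, 1994) developed the asymptotic theory for smooth models and contaminated fractions of order $n^{-1/2}$. Clipped scores also solve Hampel's problem of minimizing variance subject to a bound on the gross-error sensitivity (Hampel et al., 1986). The minimax arguments use least favorable distributions for a single observation (Huber and Strassen, 1973) and therefore rely on independence.

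For time series, Künsch (1984), Ronchetti and Trojani (2001), and Mancini et al. (2005) constructed bounded-influence procedures within classes of M- and GMM estimators. Bounding one term of an estimating equation is not the same as controlling one outlier, though, because an outlier enters several terms (Martin and Yohai, 1986). Muler et al. (2009) designed estimators that limit this propagation, and finite-sample error bounds under adversarial corruption have been studied by Bhatia et al. (2016) and Ruwanpathirana and Tyagi (2026). Efficient estimation without outliers is treated, for example, by Hidalgo (1992), Steigerwald (1992), and Drost et al. (1997). We are not aware of an exact bound for all estimators under replacement outliers, even in a Gaussian first-order autoregression.

This paper derives such a bound for $r\sqrt n$ outliers. It holds in stationary models with summable $\beta$-mixing coefficients that satisfy the usual form of local asymptotic normality. No Markov or linear structure is needed. The bound shows that estimating functions of finitely many consecutive observations exhaust the possible combinations of variance and maximum bias, which extends the theory of Huber and Hampel to dependent data. Under a slightly stronger mixing condition, we also construct an estimator and a confidence interval that attain the bound. In regression with a conditionally symmetric error process, they do not use the law of that process. By contrast, clipping the conditional score can miss the bound by an arbitrarily large factor.

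The lower bound is proved by splitting the score of a long block of observations into two parts. Replacing observations can imitate one part, and only the other remains available for inference. The link between adversarial testing and optimal transport is known (Bhagoji et al., 2019; Pydi and Jog, 2019). So is the choice of an estimator by a convex bias–variance criterion (Donoho, 1994; Armstrong and Kolesár, 2021). The new step is to recover a least favorable contamination of a dependent sample from that criterion.

Section 2 formulates the problem and Section 3 defines the estimator. Its robustness is examined in Section 4, and the minimax results are stated in Section 5. Section 6 gives examples. The appendices contain the proofs.

# 2. Replacement outliers and minimax intervals

Let $w=(w_1,\dots,w_n)$ be a sample from a strictly stationary $\mathbb R^q$-valued process with law $P_\theta$, $\theta\in\Theta\subset\mathbb R^p$. The leading case is $w_t=(y_t,x_t)$ with

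$$y_t=x_t^\top\theta+\varepsilon_t. \tag{1}$$

We estimate $a^\top\theta$ for a given $a\ne0$, treating the remaining directions of $\theta$ as nuisance parameters. Expectations without a subscript refer to $P_0=P_{\theta^0}$, where $\theta^0$ is an interior point of $\Theta$. Further, $[x]_K=\max\{-K,\min(x,K)\}$.

Let $H(w,\tilde w)$ be the number of indices at which two samples differ. For a fixed $r>0$, the observed sample can be any element of

$$\mathcal B_n(w)=\{\tilde w:H(w,\tilde w)\le r\sqrt n\}.$$

This is the contamination used to define the breakdown point. It includes isolated outliers, patches, and leverage points. At the order $\sqrt n$, the bias of a robust estimator is comparable to its standard error. Following Huber (1968), we assess an estimator $T$ by

$$R_n(T,c,M)=\sup_{\sqrt n|\theta-\theta^0|\le M}\ \max_{\pm}\ P_\theta\Big\{\sup_{\tilde w\in\mathcal B_n(w)}\pm\sqrt n\,\big(T(\tilde w)-a^\top\theta\big)>c\Big\}, \tag{2}$$

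using outer probability where necessary. Thus $R_n\le\alpha$ means that the interval $T\pm c/\sqrt n$ misses on each side with probability at most $\alpha$, whatever the outliers are. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$.

To state the bound, let $\mathcal G$ be the linear space of bounded continuous functions $G(w_1,\dots,w_m)$ with any window length $m$. Write $G_t=G(w_t,\dots,w_{t+m-1})$ and

$$d(G)=\frac{\partial\,\mathrm E_\theta G_1}{\partial\theta}\Big|_{\theta^0},\qquad \sigma^2(G)=\sum_{t\in\mathbb Z}\mathrm{cov}(G_0,G_t),\qquad L(G)=\sup\Big|\sum_{t\in\mathbb Z}\{G_t(w)-G_t(\tilde w)\}\Big|.$$

The last supremum is over doubly infinite sequences that differ in one observation. Hence $L(G)$ accounts for all terms affected by an outlier and for cancellation among them. Both $\sigma$ and $L$ are seminorms. The bound is

$$C=C(z,r)=\inf\{z\,\sigma(G)+r\,L(G):\ G\in\mathcal G,\ d(G)=a\}. \tag{3}$$

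# 3. A minimax one-step estimator

The estimator combines a growing number of moment conditions, as in Newey (1988). We define the moment functions $g_1(\cdot,\theta),g_2(\cdot,\theta),\dots$ in two settings. The function $\tanh$ acts componentwise.

**(P) Parametric model.** The family $P_\theta$ is known and $\Theta$ is compact and convex. Let $G^{(l)}$ enumerate the monomials in the components of $\tanh(w_1/R),\dots,\tanh(w_m/R)$ for $m,R\in\mathbb N$. Put $g_l(\cdot,\theta)=G^{(l)}-\mathrm E_\theta G^{(l)}$. These expectations are assumed to be twice continuously differentiable on $\Theta$.

**(S) Regression with an unknown error process.** Model (1) holds with $\Theta=\mathbb R^p$. The law of $\{(x_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is unknown, does not depend on $\theta$, and equals the law of $\{(x_t,-\varepsilon_t)\}_{t\in\mathbb Z}$. Let $g_l(\cdot,\theta)$ enumerate, for $m,R\in\mathbb N$, the monomials in the components of

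$$\tanh(x_t/R)\quad\text{and}\quad\tanh\frac{y_t-x_t^\top\theta}{\sqrt{R^2+|x_t|^2}},\qquad t=1,\dots,m,$$

that have odd total degree in the variables of the second kind.

Setting (P) allows asymmetric errors and lagged dependent variables. Setting (S) allows heteroscedasticity and serial dependence of unknown form. In both, $\mathrm E_\theta g_l(\cdot,\theta)=0$, and $g_l$ and its first two derivatives in $\theta$ are bounded.

Put $k=\lceil\log n\rceil$. Let the vector $g$ contain those of $g_1,\dots,g_k$ whose window length and $\theta$-derivatives of orders $0,1,2$ are bounded by $k$. In what follows, $g_t(\theta)$ is the value of this vector on the window starting at $t$. Given an initial estimate $\tilde\theta_n\in\Theta$, and summing over $s,t\le n-k+1$, define

$$\bar g(\theta)=\frac1n\sum_tg_t(\theta),\qquad \hat D=-\frac{\partial\bar g(\tilde\theta_n)}{\partial\theta^\top},\qquad \hat\Omega=\frac1n\sum_{s,t}\Big(1-\frac{|s-t|}{n^{1/4}}\Big)_+g_s(\tilde\theta_n)g_t(\tilde\theta_n)^\top .$$

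The matrix $\hat\Omega$ is the positive semidefinite estimator of Newey and West (1987). For a coefficient vector $b$, the number $L(b)=L\{b^\top g(\cdot,\theta)\}$ depends neither on $\theta$ nor on the law of the data. Let $\hat b$ minimize the strongly convex function

$$\hat\Psi(b)=z\,(b^\top\hat\Omega b)^{1/2}+rL(b)+k\,|a-\hat D^\top b|+|b|^2/k. \tag{4}$$

The estimator and the normalized half-length of its confidence interval are

$$\hat T_n=a^\top\tilde\theta_n+\big[\hat b^\top\bar g(\tilde\theta_n)\big]_{n^{-1/4}},\qquad \hat C_n=z\,(\hat b^\top\hat\Omega\hat b)^{1/2}+rL(\hat b). \tag{5}$$

The initial estimator is only required to satisfy, under $P_0$,

$$\sup_{\tilde w\in\mathcal B_n(w)}|\tilde\theta_n(\tilde w)-\theta^0|=O_p(n^{-1/2}). \tag{6}$$

# 4. Fundamental properties

We first record how $L$ controls the effect of outliers. For $G\in\mathcal G$ with window length $m$, put $U_n(G)=n^{-1/2}\sum_{t=1}^{n-m+1}(G_t-\mathrm EG_t)$. Extend two samples by the same values in both directions and change one observation at a time. At most $2m$ windows overlap the ends of the sample, so

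$$\sup_{\tilde w\in\mathcal B_n(w)}|U_n(G)(\tilde w)-U_n(G)(w)|\le rL(G)+4m\sup|G|/\sqrt n. \tag{7}$$

Resistance to larger numbers of outliers is inherited from the initial estimator, because $|\hat T_n-a^\top\tilde\theta_n|\le n^{-1/4}$ for every sample. In setting (S), least trimmed squares (LTS) cannot be used directly since it need not be consistent for multimodal errors. We use it instead to check another estimate, in the spirit of He and Wang (1996).

Let $nQ_n(\theta)$ be the sum of the $\lfloor(n+p+1)/2\rfloor$ smallest squared residuals, and let $\hat\theta^{(LTS)}_n$ minimize it. Let $\check\theta_n$ minimize

$$\frac1n\sum_{t=1}^n\Big\{1+\frac{(y_t-x_t^\top\theta)^2}{1+|x_t|^2}\Big\}^{1/2}. \tag{8}$$

Set $\tilde\theta_n=\check\theta_n$ if this minimizer is unique and

$$Q_n\big(2\check\theta_n-\hat\theta_n^{(LTS)}\big)\le Q_n\big(\hat\theta_n^{(LTS)}\big)+1. \tag{9}$$

Otherwise, set $\tilde\theta_n=\hat\theta_n^{(LTS)}$.

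**Theorem 1.** *Consider setting (S) with this initial estimator.*

1. *If Assumption A1 below holds and $P_0(u^\top x_t=0)<1/2$ for all $u\neq0$, then (6) holds.*
2. *If $n\ge p$ and any $p$ of the vectors $x_1,\dots,x_n$ are linearly independent, then $\tilde\theta_n$ and $\hat T_n$ remain bounded when up to $\lfloor(n-p)/2\rfloor$ observations are replaced arbitrarily.*

The number in point 2 is the largest possible for a regression equivariant estimator of $\theta$ (Rousseeuw and Leroy, 1987).

# 5. Asymptotic properties

## 5.1 Assumptions

Let $\omega_j$ be the $\beta$-mixing coefficients of $P_0$. That is, $\omega_j$ is the total variation distance between the joint law of $(w_t)_{t\le0}$ and $(w_t)_{t\ge j}$ and the product of their laws. Let $P^n_\theta$ be the law of $(w_1,\dots,w_n)$.

**Assumption A**

**A1** Each $P_\theta$ is strictly stationary, and $\sum_j\omega_j<\infty$.

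**A2** For each $n$, the family $P^n_\theta$ is differentiable in quadratic mean at $\theta^0$ with score $\sqrt n\Delta_n$, where $\sup_n\mathrm E|\Delta_n|^2<\infty$. Under $P_0$, $\Delta_n\xrightarrow{\mathcal L}N(0,J)$ with $J$ nonsingular, and for every bounded sequence $h_n$,

$$\log\big(dP^n_{\theta^0+h_n/\sqrt n}/dP^n_{0}\big)=h_n^\top\Delta_n-\tfrac12h_n^\top Jh_n+o_p(1).$$

The mixing condition in A1 is weaker than that of Čížek (2010), and no moments of the observations are required. Assumption A2 is local asymptotic normality with the normalized score as central sequence. It implies

$$d(G)=\sqrt m\,\mathrm E(G_1\Delta_m) \tag{10}$$

for $G$ with window length $m$. Since $J$ is nonsingular, $d$ maps $\mathcal G$ onto $\mathbb R^p$, and so $C<\infty$.

Assumption A holds, for instance, in causal and invertible Gaussian ARMA models without common roots (see Davies, 1973, and Mokkadem, 1988). It also holds in (1) with $\varepsilon_t=s(x_t)u_t$ under the following conditions: $u_t$ is such an ARMA process, $s$ is bounded away from zero, and the regressors are independent of $\{u_t\}$, satisfy A1, and have a finite nonsingular second-moment matrix. The log-likelihood is then exactly quadratic in $\theta$.

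## 5.2 The minimax bound

The main result shows that $C/\sqrt n$ is the smallest attainable half-length.

**Theorem 2.** *Let Assumption A hold and let $r>0$. Then $0<C<\infty$, and the following statements hold.*

1. *There is $M<\infty$ such that, for every $c\in[0,C)$ and every sequence of estimators $T_n$,*
$$\liminf_{n\to\infty}R_n(T_n,c,M)\ge\Phi(-zc/C)>\alpha .$$
2. *If $d(G)=a$ and $T_n=a^\top\theta^0+U_n(G)/\sqrt n$, then for all $c$ and $M$,*
$$\limsup_{n\to\infty}R_n(T_n,c,M)\le\Phi\big(-\{c-rL(G)\}/\sigma(G)\big).$$
*For $c>C$, the function $G$ can be chosen so that this is less than $\alpha$.*

The estimators in point 1 are unrestricted. They may filter the series, detect and remove outliers, or choose the amount of trimming from the data. They may also use $\theta^0$, $r$, and the whole family $P_\theta$.

Varying $\alpha$ gives a counterpart of Hampel's optimality result. Say that $T_n$ has *standard deviation at most $s$ and bias at most $B$*, where $s,B\ge0$, if

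$$\limsup_{n\to\infty}R_n(T_n,B+\zeta s,M)\le\Phi(-\zeta)\qquad\text{for all }\zeta,M>0.$$

**Corollary 3.** *Let Assumption A hold and let $r>0$. If some estimator has standard deviation at most $s$ and bias at most $B$, then for each $\eta>0$ there is $G\in\mathcal G$ with $d(G)=a$, $\sigma(G)\le s+\eta$, and $rL(G)\le B+\eta$. Conversely, every pair $(s,B)=(\sigma(G),rL(G))$ with $d(G)=a$ is attained.*

The estimator in point 2 of Theorem 2 depends on $\theta^0$ and $P_0$. Estimator (5) does not.

**Theorem 4.** *Let Assumption A hold with $\omega_j=O(j^{-1-\kappa})$ for some $\kappa>0$, and let $r>0$. Consider setting (P) or (S) with an initial estimator satisfying (6). Then, for every $M$,*

$$\sup_{\tilde w\in\mathcal B_n(w)}|\hat C_n(\tilde w)-C|\to0$$

*in $P_\theta$-probability uniformly over $\sqrt n|\theta-\theta^0|\le M$, and*

$$\limsup_{n\to\infty}R_n(\hat T_n,C,M)\le\alpha .$$

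*The last inequality remains valid if the threshold $C$ is replaced by $\hat C_n(\tilde w)$.*

Hence $\hat T_n\pm\hat C_n/\sqrt n$ has asymptotic coverage at least $1-2\alpha$ under the worst contamination, and its length is minimax in the sense of (2). Neither property depends on which initial estimator is used. In setting (S), $C$ is the bound for a statistician who knows the entire law of the regressors and errors. Ignorance of that law therefore costs nothing to first order.

# 6. Examples

## 6.1 Independent observations

For $G\in\mathcal G$, put $G^*(v)=\sum_{j=1}^m\mathrm E(G_1\mid w_j=v)$. The score is additive, so $d(G^*)=d(G)$. The Hájek projection gives $\sigma(G^*)\le\sigma(G)$, and averaging gives $\sup G^*-\inf G^*\le L(G)$. Thus (3) reduces to functions of one observation, and Theorem 2 gives the classical bound for total variation neighborhoods (Rieder, 1994).

## 6.2 Autoregressive errors

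Let $\varepsilon_t=\phi\varepsilon_{t-1}+e_t$ with independent $e_t\sim N(0,1)$ and known $\phi\in(0,1)$, and let $p=a=1$. Both obvious ways of carrying over the classical solution fail.

First take $y_t=\theta+\varepsilon_t$ and clip the conditional score, that is, solve

$$\sum_t\big[y_t-\phi y_{t-1}-(1-\phi)\theta\big]_K=0$$

for a fixed $K>0$. A positive fraction of the even indices $t$ satisfy $e_t,e_{t+1}<-K-1$. Making $y_t$ very large at such an index raises the sum by $2K$ for $\theta$ near $\theta^0$. With $\lfloor r\sqrt n\rfloor$ such replacements, the normalized error is asymptotically normal with mean

$$\frac{2Kr}{(1-\phi)\{2\Phi(K)-1\}}\ge\frac{r\sqrt{2\pi}}{1-\phi}.$$

On the other hand, $G=[j\varepsilon_1]_1$ has $L(G)=2$ and $\sigma^2(G)\le(1+\phi)/(1-\phi)$, while $d(G)\to\{2(1-\phi^2)/\pi\}^{1/2}$ as $j\to\infty$. Therefore

$$C\le\frac{z\sqrt{\pi/2}}{1-\phi}+\frac{r\sqrt{2\pi}}{\sqrt{1-\phi^2}}.$$

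Whatever $K$ is, the clipped score needs a half-length of at least

$$C\,\Big\{\frac z{2r}+\sqrt{\frac{1-\phi}{1+\phi}}\Big\}^{-1}.$$

The factor multiplying $C$ is unbounded as $r\to\infty$ and $\phi\to1$.

Next take $y_t=\theta x_t+\varepsilon_t$, where the $x_t$ are independent random signs that are independent of the errors. By (10), a function of one observation with $d(G)=1$ has $L(G)\ge\{2\pi/(1-\phi^2)\}^{1/2}$. The functions $[x_2]_1[j(\varepsilon_2-\phi\varepsilon_1)]_1$ have $L\le4$, $\sigma\le1$, and $d\to\sqrt{2/\pi}$. Hence $C\le\sqrt{\pi/2}\,(z+4r)$ for all $\phi$. Restricting (3) to functions of one observation thus also loses an unbounded factor.

# 7. Conclusion

For stationary, locally asymptotically normal models with summable $\beta$-mixing coefficients, formula (3) gives the exact cost of $r\sqrt n$ replacement outliers under Huber's criterion. Under the conditions of Theorems 1 and 4, the bound is attained in regression with an unknown symmetric error process together with the maximal breakdown point.

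The result concerns one linear combination of the parameters and a given $r$. It does not determine the minimax mean squared error. The constant $C$ is characterized variationally rather than in closed form, and no claim is made about the finite-sample performance or computational cost of (5).

# Appendix

## A. Proofs of the fundamental properties

*Proof of Theorem 1:* 1. The summands in (8) are convex in $\theta$ and have uniformly bounded derivatives of orders one to three. By symmetry and A1, the gradient of (8) at $\theta^0$ is $O_p(n^{-1/2})$, and by ergodicity it tends to zero almost surely. The Hessian at $\theta^0$ converges almost surely to a positive definite matrix. Contamination changes these derivatives by $O(n^{-1/2})$.

The smallest eigenvalue of the Hessian is therefore eventually bounded away from zero on a fixed ball around $\theta^0$. By convexity, $\check\theta_n$ is unique and $|\check\theta_n-\theta^0|$ is at most a constant times the norm of the gradient at $\theta^0$. Thus $\check\theta_n$ satisfies (6) and converges almost surely, uniformly over $\mathcal B_n(w)$.

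It remains to verify (9). On almost every path and for every sequence of contaminated samples, the empirical law of $(y_t,x_t)$ converges weakly to its marginal law under $P_0$. Let $Q(\theta)$ be the integral over $(0,1/2)$ of the quantile function of $(y_t-x_t^\top\theta)^2$. If $\theta_n\to\theta$, the empirical quantile functions converge almost everywhere and are bounded on $(0,3/4]$. Hence $Q_n(\theta_n)\to Q(\theta)$.

If $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to u$, the same argument shows that $Q_n(\theta_n)/|\theta_n|^2$ has a limit. This limit is positive because $P_0(u^\top x_t=0)<1/2$. The LTS estimates are consequently bounded. Along a subsequence on which they converge to some $\theta^*$, the two values of $Q_n$ in (9) converge to $Q(2\theta^0-\theta^*)$ and $Q(\theta^*)$. These are equal by symmetry. So (9) eventually holds for all contaminated samples.

2. Put $h=\lfloor(n+p+1)/2\rfloor$. At least $h$ original points remain, so $\min Q_n\le Q_n(0)$ is bounded over all contaminations. Moreover, any $h$ points include at least $p$ original points, whose regressors are linearly independent. The set $\{\theta:Q_n(\theta)\le\min Q_n+1\}$ is thus bounded uniformly over contaminations. It contains $\hat\theta_n^{(LTS)}$, and it contains $2\check\theta_n-\hat\theta_n^{(LTS)}$ whenever $\check\theta_n$ is accepted. This bounds $\tilde\theta_n$, and hence $\hat T_n$. □

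## B. Proofs of the asymptotic properties

For a fixed integer $N$, put $\ell=\lceil n^{1/4}\rceil$ and $m=\lfloor n/N\rfloor-\ell$. Take blocks $W_1,\dots,W_N$ of $m$ consecutive observations, separated by gaps of length $\ell$. Write $\pi=P_0^m$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. With $d_{TV}$ denoting total variation distance, we have under $P_0$

$$n-Nm=o(\sqrt n),\qquad d_{TV}\big(\mathcal L(W_1,\dots,W_N),\pi^{\otimes N}\big)\le N\omega_\ell\to0. \tag{11}$$

We use two standard facts about mixing. First, variables with values in $[0,B]$ that depend on observations at least $j$ periods apart have covariance at most $B^2\omega_j$ in absolute value. Second, A1 implies $\mathrm EU_n(G)^2\to\sigma^2(G)$ and $U_n(G)\xrightarrow{\mathcal L}N(0,\sigma^2(G))$ for $G\in\mathcal G$ (Ibragimov, 1962). Contiguity and Le Cam's third lemma are used as in van der Vaart (1998, Chapter 6).

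**Lemma 5.** *Let Assumption A hold.*

1. *For fixed $N$, $\Delta_n=N^{-1/2}\sum_{i=1}^N\Delta_m(W_i)+o_p(1)$.*
2. *If $G\in\mathcal G$ and $h_n\to h$, then $U_n(G)\xrightarrow{\mathcal L}N(h^\top d(G),\sigma^2(G))$ under $\theta^0+h_n/\sqrt n$. Moreover, $|d(G)|^2\le\sigma^2(G)\operatorname{tr}J$.*

*Proof:* 1. Consider a subsequential joint limit $(\Delta,\Delta^1,\dots,\Delta^N)$ of $\Delta_n$ and the $\Delta_m(W_i)$. Each component is $N(0,J)$, and the $\Delta^i$ are independent by (11).

By stationarity and A2 for sample size $m$, the limit law of $\Delta_m(W_i)$ under $\theta^0+h/\sqrt n$ is $N(Jh/\sqrt N,J)$. Le Cam's third lemma for the whole sample then gives

$$\mathrm E\{\Delta^i\exp(h^\top\Delta-h^\top Jh/2)\}=Jh/\sqrt N\qquad\text{for all }h.$$

Differentiating at zero yields $\mathrm E\Delta^i\Delta^\top=J/\sqrt N$. Hence $\mathrm E|\Delta-N^{-1/2}\sum_i\Delta^i|^2=0$.

2. By (10), $\mathrm E\{U_n(G)\Delta_n\}\to d(G)$. The sequence $U_n(G)^2$ is uniformly integrable and $\Delta_n$ is bounded in $L^2$. Every subsequential limit of $(U_n(G),\Delta_n)$ therefore has the stated normal marginals and cross-covariance $d(G)$. The Cauchy–Schwarz inequality gives the bound on $|d(G)|$.

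Further, $U_n(G)=N^{-1/2}\sum_iU_m(G)(W_i)+o_p(1)$ by (11). Together with point 1, this shows that any subsequential limit is, for every $N$, the law of a normalized sum of $N$ independent and identically distributed vectors. These vectors have a fixed covariance matrix and fixed normal marginals, and so have uniformly bounded fourth moments. Lyapunov's theorem with $N\to\infty$ shows that the limit is jointly normal. Le Cam's third lemma completes the proof. □

In the next lemma and in the proof of Theorem 2, $\delta$ denotes nonnegative quantities, not always the same, with $\lim_{K\to\infty}\limsup_{m\to\infty}\delta=0$.

**Lemma 6.** *Let Assumption A hold. Suppose that $\zeta,\rho>0$ and $h\in\mathbb R^p$ satisfy*

$$h^\top d(G)\le\zeta\sigma(G)+\rho L(G)\qquad\text{for all }G\in\mathcal G. \tag{12}$$

*Put $S=[h^\top\Delta_m]_K-\mathrm E[h^\top\Delta_m]_K$. Then $S=v+f_+-f_-$, where*

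$$\mathrm Ev=0,\qquad\|v\|\le\zeta+\delta,\qquad0\le f_\pm\le4K.$$

*Moreover, $f_-\pi$ and $f_+\pi$ are the first and second marginals of a finite measure $\Gamma$ on pairs of blocks such that*

$$H\le K^2\sqrt m\quad\Gamma\text{-a.e.},\qquad\int H\,d\Gamma\le(\rho+\delta)\sqrt m.$$

*Proof:* Let $\mathcal F$ be the convex set of continuous functions of a block that take values in $[0,K^2]$ and change by at most $m^{-1/2}$ when one observation is replaced.

*Step 1: an inequality for blocks.* Regard $F\in\mathcal F$ as an element of $\mathcal G$. Each observation lies in $m$ windows, so $L(F)\le\sqrt m$. Put $j=\lceil\sqrt m\rceil$ and split a long sum of the $F_t$ according to the residue of $t$ modulo $m+j$. The covariance bound within each class and Minkowski's inequality across classes give

$$\sigma^2(F)\le(m+j)\Big\{\operatorname{var}F+2K^4\sum_{i>j}\omega_i\Big\}.$$

By (10) and (12), $\mathrm E(Fh^\top\Delta_m)\le\zeta(\operatorname{var}F)^{1/2}+\rho+\delta$ uniformly over $\mathcal F$.

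Replacing $h^\top\Delta_m$ by $S$ changes the left side by at most $2K^2\mathrm E(|h^\top\Delta_m|-K)_+$. This is a $\delta$ term, because $h^\top\Delta_m$ is uniformly integrable and has a normal limit. Thus

$$\mathrm E(FS)\le\zeta(\operatorname{var}F)^{1/2}+\rho+\delta\qquad\text{for all }F\in\mathcal F. \tag{13}$$

*Step 2: splitting the score.* Let

$$\mathcal V=\{u\in L^2(\pi):\mathrm Eu=0,\ |u|\le2K\},\qquad\mathcal U=\{u\in\mathcal V:\|u\|\le\zeta\}.$$

Fix $F\in\mathcal F$. For $\tau>0$, the $L^2$ projection of $\tau F$ on $\mathcal V$ is $u_\tau=[\tau(F-c_\tau)]_{2K}$, where the constant $c_\tau$ makes the mean zero. Since $S\in\mathcal V$, the projection inequality gives $\mathrm E(\tau F-u_\tau)(S-u_\tau)\le0$. Also, $u_\tau/\tau$ belongs to $\mathcal F$ up to an additive constant. Hence (13) implies

$$\mathrm EF(S-u_\tau)\le\tau^{-1}\mathrm Eu_\tau(S-u_\tau)\le\rho+\delta+\tau^{-1}\|u_\tau\|(\zeta-\|u_\tau\|).$$

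The norm $\|u_\tau\|$ is continuous in $\tau$ and vanishes as $\tau\to0$. If it equals $\zeta$ for some $\tau$, use that value. Otherwise it stays below $\zeta$, and we let $\tau\to\infty$. In both cases, $\inf_{u\in\mathcal U}\mathrm EF(S-u)\le\rho+\delta$.

The set $\mathcal U$ is convex and weakly compact, and $\mathrm EF(S-u)$ is affine and continuous in each argument. The minimax theorem (Sion, 1958) therefore gives a single $u\in\mathcal U$ with

$$\sup_{F\in\mathcal F}\mathrm EF(S-u)\le\rho+\delta. \tag{14}$$

*Step 3: transport.* The measures $(S-u)_-\pi$ and $(S-u)_+\pi$ have equal mass. Consider the bounded continuous metrics

$$D_i(w,\tilde w)=\min\Big\{K^2,\ m^{-1/2}\sum_{t=1}^m\min(1,i|w_t-\tilde w_t|)\Big\},\qquad i\in\mathbb N.$$

By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorem 1.14), the least $D_i$-cost of a coupling of the two measures is the supremum of $\mathrm EF(S-u)$ over functions $F$ that are 1-Lipschitz for $D_i$. Such functions belong to $\mathcal F$ up to constants, so (14) bounds this cost.

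The set of couplings is weakly compact, and $D_i$ increases to $\min(K^2,H/\sqrt m)$. A weak limit $\Gamma_0$ of optimal couplings thus satisfies

$$\int\min(K^2,H/\sqrt m)\,d\Gamma_0\le\rho+\delta.$$

Let $\Gamma$ be the restriction of $\Gamma_0$ to $\{H\le K^2\sqrt m\}$. Its marginals have densities $0\le f_\pm\le(S-u)_\pm\le4K$, and the discarded mass is at most $(\rho+\delta)/K^2$.

Put $v=S-f_++f_-$. Then $\mathrm Ev=0$, $|v-u|\le4K$, and $\mathrm E|v-u|\le2(\rho+\delta)/K^2$. Consequently, $\|v-u\|^2\le8(\rho+\delta)/K$, and so $\|v\|\le\zeta+\delta$. □

*Proof of Theorem 2:* We noted in Section 5.1 that $C<\infty$, and Lemma 5 gives $C>0$. Point 2 follows from (7) and Lemma 5, applied along convergent subsequences of the local parameters. It remains to prove point 1.

*Step 1: a least favorable direction.* The function

$$\nu(b)=\inf\{z\sigma(G)+rL(G):d(G)=b\}$$

is a finite seminorm on $\mathbb R^p$ with $\nu(a)=C$. Choose $h_0$ with $h_0^\top a=C$ and $h_0^\top b\le\nu(b)$ for all $b$, and put $M=|h_0|$. Fix $\lambda\in(c/C,1)$. Then (12) holds with $h=\lambda h_0$, $\zeta=\lambda z$, and $\rho=\lambda r$.

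Let $\theta_\pm=\theta^0\pm h/\sqrt n$. For an integer $K\ge3$, take $N=K^8$ blocks. With $S$ and $v$ from Lemma 6, define

$$\mu_\pm=(1\pm S/\sqrt N)\pi,\qquad\mu_*=\{1+(S-2v)/\sqrt N\}\pi.$$

These are probability measures because $|S|\le2K$ and $|v|\le6K$.

*Step 2: the law of the blocks.* Let $p_n=dP^n_{\theta_\pm}/dP^n_0$ and $q_n=\prod_i\{1\pm S(W_i)/\sqrt N\}$. By A2 and Lemma 5, $(p_n,q_n)$ converges in law under $P_0$ to

$$p_\infty=\exp\Big(\pm N^{-1/2}\sum_iY_i-\tfrac12h^\top Jh\Big),\qquad q_\infty=\prod_i\big(1\pm[Y_i]_K/\sqrt N\big),$$

where the $Y_i$ are independent $N(0,h^\top Jh)$ variables. The sequence $p_n$ is uniformly integrable by contiguity, and $q_n$ is bounded for fixed $K$. Hence $\mathrm E|p_n-q_n|\to\mathrm E|p_\infty-q_\infty|$.

As $K\to\infty$, a second-order expansion with remainder $O(K^3/\sqrt N)$ shows that $\log q_\infty-\log p_\infty\to0$ in probability. Both variables have mean one, and the law of $p_\infty$ does not depend on $K$. Therefore $\mathrm E|p_\infty-q_\infty|=2\mathrm E(p_\infty-q_\infty)_+\to0$.

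The mass of the singular part of $P^n_{\theta_\pm}$ tends to zero by contiguity. With (11), we obtain

$$d_{TV}\big(\mathcal L_{\theta_\pm}(W_1,\dots,W_N),\mu_\pm^{\otimes N}\big)\le\delta. \tag{15}$$

*Step 3: the part imitated by outliers.* We have $\mu_*=\mu_-+2(f_+-f_-)\pi/\sqrt N$. Couple $\mu_-$ and $\mu_*$ by using $2\Gamma/\sqrt N$ and placing the nonnegative measure $\mu_--2f_-\pi/\sqrt N$ on the diagonal. Do this independently for the $N$ blocks.

By Lemma 6, the total number of changed observations has mean at most $2(\rho+\delta)\sqrt n$. It is a sum of independent nonnegative terms bounded by $K^2\sqrt m\le\sqrt n/K^2$, so its variance is at most $2(\rho+\delta)n/K^2$. Since $\rho<r$, Chebyshev's inequality and (11) give

$$P\{H>2\lfloor r\sqrt n\rfloor-(n-Nm)\}\le\delta. \tag{16}$$

*Step 4: the remaining part.* Write $d\mu_+/d\mu_*=1+\xi$, where $\xi=2v/(\sqrt N+S-2v)$. Under $\mu_*$, the variable $\xi$ has mean zero, $|\xi|=O(K^{-3})$, and $N\operatorname{var}\xi=4\|v\|^2\{1+O(K^{-3})\}$.

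Consider any sequence with $K\to\infty$ and $\|v\|\to\tau$. By Lindeberg's theorem and a second-order expansion, the log-likelihood ratio of $\mu_+^{\otimes N}$ to $\mu_*^{\otimes N}$ converges in law to $N(-2\tau^2,4\tau^2)$. The total variation distance then tends to $2\Phi(\tau)-1$. As $\|v\|\le\zeta+\delta$, it follows that

$$d_{TV}(\mu_*^{\otimes N},\mu_+^{\otimes N})\le2\Phi(\zeta)-1+\delta. \tag{17}$$

*Step 5: arbitrary estimators.* Let $A_-$ be a compact set of samples $w$ such that $\sqrt n(T_n-a^\top\theta_-)\le c$ throughout $\mathcal B_n(w)$. Similarly, let $A_+$ be a compact set of samples such that $\sqrt n(T_n-a^\top\theta_+)\ge-c$ throughout $\mathcal B_n(w)$.

Since $c<a^\top h$, we have $T_n<a^\top\theta^0$ on the first family of neighborhoods and $T_n>a^\top\theta^0$ on the second. Two samples differing in at most $2\lfloor r\sqrt n\rfloor$ places have intersecting neighborhoods. Thus elements of $A_-$ and $A_+$ differ in more than $2\lfloor r\sqrt n\rfloor$ places.

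Let $A'_\pm$ be the projections of $A_\pm$ on the block coordinates. Elements of $A'_-$ and $A'_+$ differ in more than $2\lfloor r\sqrt n\rfloor-(n-Nm)$ places. By (16),

$$\mu_-^{\otimes N}(A'_-)+\mu_*^{\otimes N}(A'_+)\le1+\delta.$$

Together with (15) and (17), this gives

$$P_{\theta_-}(A_-)+P_{\theta_+}(A_+)\le2\Phi(\zeta)+\delta.$$

By inner regularity, $R_n(T_n,c,M)\ge\Phi(-\lambda z)-\delta$. Let $n\to\infty$, then $K\to\infty$, and finally $\lambda\downarrow c/C$. □

*Proof of Corollary 3:* Point 1 of Theorem 2, applied with $\alpha=\Phi(-\zeta)$, gives $\zeta s+B\ge C(\zeta,r)$ for every $\zeta>0$. The pairs that dominate some $(\sigma(G),rL(G))$ with $d(G)=a$ form a convex, upward closed subset of $[0,\infty)^2$.

If $(s,B)$ were outside its closure, a linear function with nonnegative coefficients would strictly separate it from that set. Increasing both coefficients slightly preserves the separation. This would give $\zeta s+B<C(\zeta,r)$ for some $\zeta>0$, a contradiction. The converse is point 2 of Theorem 2. □

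**Lemma 7.** *Under Assumption A, in setting (P) or (S), the infimum in (3) is unchanged if $G$ is restricted to the linear span of the $g_l(\cdot,\theta^0)$. Moreover, $d\{g_l(\cdot,\theta^0)\}=-\mathrm E\,\partial g_l(\cdot,\theta^0)/\partial\theta$.*

*Proof:* For a fixed window length, $d$ and $\sigma$ are continuous under bounded pointwise convergence, by (10), A1, and dominated convergence. The seminorm $L$ is continuous under uniform convergence. It does not increase when the same continuous map is applied to every observation.

In setting (P), apply the map $w_t\mapsto R\tanh(w_t/R)$ to the arguments of $G$. As $R\to\infty$, the resulting functions converge boundedly to $G$ and have no larger $L$. By the Weierstrass theorem, each is, up to a constant, a uniform limit of functions in the span.

In setting (S), write $G$ as a function of the $(x_t,\varepsilon_t)$. The reflection $\varepsilon_t\mapsto-\varepsilon_t$ acts on each observation separately and maps $P_{\theta^0+b}$ to $P_{\theta^0-b}$. The odd part of $G$ therefore has the same $d$ and no larger $\sigma$ or $L$. Approximate this odd part as before, using the map

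$$(x,\varepsilon)\mapsto\big(R\tanh(x/R),\ R\tanh(\varepsilon/\sqrt{R^2+|x|^2})\big)$$

and the odd parts of the approximating polynomials.

In both settings, the image of the span under $d$ is a dense subspace of $\mathbb R^p$, and hence equals $\mathbb R^p$. The constraint $d=a$ can thus be restored by adding vanishing multiples of $p$ fixed functions from the span.

The last claim is immediate in (P). In (S), it follows from $\mathrm E_\theta g_l(\cdot,\theta^0)=\mathrm Eg_l(\cdot,2\theta^0-\theta)$. □

*Proof of Theorem 4:* Write $X_n\lesssim\epsilon_n$ if $\sup_{\mathcal B_n(w)}|X_n|=O_p(k^A\epsilon_n)$ for some constant $A$. By contiguity, it suffices to prove such bounds under $P_0$. Let $D=-\mathrm E\,\partial g_t(\theta^0)/\partial\theta^\top$, and let $\Omega$ be the long-run covariance matrix of $g_t(\theta^0)$.

*Step 1: the estimated criterion.* Contamination changes at most $kr\sqrt n$ windows. The bounds on $g$, condition (6), and the covariance inequality give

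$$\bar g(\theta^0)\lesssim n^{-1/2},\qquad\hat D-D\lesssim n^{-1/2}.$$

Similarly, $\hat\Omega$ differs by $\lesssim n^{-1/4}$ from its value at $\theta^0$ on the clean sample. That value is a weighted sum of $O(n^{1/4})$ sample autocovariances. Each averages bounded functions of windows of length $O(n^{1/4})$, and so has standard deviation $\lesssim n^{-3/8}$. With $\omega_j=1$ for $j\le0$, the bias is

$$\lesssim n^{-1/2}+\sum_{j\ge1}\min(1,jn^{-1/4})\,\omega_{j-k}.$$

The mixing rate therefore yields $\hat\Omega-\Omega\lesssim n^{-\eta}$ for some $\eta\in(0,1/8]$.

Define $\Psi$ by (4) with $D$ and $\Omega$ in place of their estimates, and let $b_n$ be its nonrandom minimizer. Comparison with $b=0$ shows that $b_n$ and $\hat b$ lie in the ball $|b|^2\le k^2|a|$. On this ball, $\sup|\hat\Psi-\Psi|\lesssim n^{-\eta/2}$. Strong convexity gives

$$|\hat b-b_n|^2/k\le\Psi(\hat b)-\Psi(b_n)\lesssim n^{-\eta/2}. \tag{18}$$

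Put $G^n=b_n^\top g(\cdot,\theta^0)$. Every $g_l$ is eventually included in $g$, so Lemma 7 gives $\limsup\Psi(b_n)\le C$. Hence $d(G^n)=D^\top b_n=a+O(1/k)$. Since also $z\sigma(G^n)+rL(G^n)\ge\nu\{d(G^n)\}\to C$, we have

$$z\sigma(G^n)+rL(G^n)\to C. \tag{19}$$

With (18), this proves the claim about $\hat C_n$.

*Step 2: expansion of the estimator.* Taylor's formula gives

$$a^\top(\tilde\theta_n-\theta^0)+\hat b^\top\bar g(\tilde\theta_n)=\hat b^\top\bar g(\theta^0)+(a-\hat D^\top\hat b)^\top(\tilde\theta_n-\theta^0)+X_n,$$

where $X_n\lesssim n^{-1}$. The second term on the right is $o_p(n^{-1/2})$. In the first term, (18) allows $\hat b$ to be replaced by $b_n$ at a cost of $o_p(n^{-1/2})$. The clipping in (5) is inactive with probability tending to one. By (7),

$$\sup_{\tilde w\in\mathcal B_n(w)}\big|\sqrt n\{\hat T_n(\tilde w)-a^\top\theta^0\}-U_n(G^n)(w)\big|\le rL(G^n)+o_p(1). \tag{20}$$

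*Step 3: the limit law.* By (19) and Lemma 5, $\sigma(G^n)$ is eventually bounded above and away from zero. Applying the definition of $\nu$ to $G^i+G^j$ and using (19) gives

$$\sigma(G^i+G^j)\ge\sigma(G^i)+\sigma(G^j)-o(1)\qquad\text{as }i,j\to\infty.$$

As $\sigma$ comes from a semi-inner product, $G^n/\sigma(G^n)$ is a Cauchy sequence for $\sigma$. By Lemma 5, $d(G^n)/\sigma(G^n)$ then converges. Since $d(G^n)\to a\ne0$, the numbers $\sigma(G^n)$ converge to some $\sigma_*>0$, and $G^n$ is itself Cauchy.

For fixed $j$, the mixing rate and $|b_n|=O(k)$ give

$$\mathrm E\{U_n(G^n)-U_n(G^j)\}^2=\sigma^2(G^n-G^j)+o(1).$$

Thus $U_n(G^j)$ approximates $U_n(G^n)$ in probability as $n\to\infty$ and then $j\to\infty$. By contiguity, this also holds under $\theta^0+h_n/\sqrt n$ with $h_n\to h$. Under these laws, Lemma 5 yields $U_n(G^n)\xrightarrow{\mathcal L}N(a^\top h,\sigma_*^2)$.

By (19) and (20), each error probability with threshold $C$ or $\hat C_n$ is at most

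$$P\big\{\pm\big(U_n(G^n)-a^\top h\big)>z\sigma_*+o_p(1)\big\}\to\alpha.$$

Every bounded sequence $h_n$ has a convergent subsequence, which gives the stated uniformity. □
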